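# Where Rectified Flows Must Leak: The Exact Trade-off Between Accuracy and Leakage Along the Interpolation Path

Claude

*Autonomous unpublished manuscript*

## Abstract

Rectified Flows reconstruct training samples better than held-out ones, and Sesmat et al. (2026) found that this advantage traces a bell over the interpolation time $\lambda$. Could another architecture, or a defense, flatten or move the bell without losing accuracy? We answer this question for all learning algorithms at once. We define the *leak* at $\lambda$ as the gain that the best attacker obtains from the model when reconstructing a training sample from its interpolant. For any bounded or Gaussian data distribution, and any smooth parametric family through it, we determine exactly which pairs of error and leak curves are achievable as the sample size $n$ grows. A learner that is optimally accurate at a single $\lambda$ must leak at least $\kappa/n$ at every $\lambda$, where $\kappa$ is the rate at which the path reveals Fisher information. The characterization persists in two settings where parameters can far outnumber samples: data with many independent blocks, and Gaussian data with unknown covariance in any dimension $d=o(n)$. We compute the forced bell for Gaussian data, show that any other shape can occur in general, decide when a targeted defense beats uniform noise, and show that reflow cannot remove the forced leak.

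## 1 Introduction

What a generative model retains about individual training examples matters for both privacy and copyright, and a model need not copy an example to reveal it. Sesmat, Meseguer-Brocal and Peeters (2026) measure this effect for Rectified Flows. They form the interpolant $X_\lambda=(1-\lambda)X_0+\lambda X$ between noise and a sample $X$, and ask the model to reconstruct $X$. The gap between held-out and training errors is bell-shaped in $\lambda$. It grows while the validation loss improves, and its peak hardly depends on the architecture. They derive a peak location for least squares on isotropic Gaussian data and argue heuristically beyond that case. They also suggest two remedies: defenses concentrated near the peak, and reflow.

These observations suggest that the bell belongs to the learning problem itself. Analyzing one estimator cannot establish this, since another might behave differently. Analyzing one attack cannot either, since a defense might only hide the signal from that attack.

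We therefore consider all learners and all reconstruction attacks. Index the path by its signal-to-noise ratio $s$. The data distribution defines positive operators $K_s$ on $L^2$ that integrate to the identity. We show that every learner is summarized by one operator $0\preceq H\preceq I$, the same for all $s$, such that asymptotically

$$
n\cdot\text{error}(s)\ge \operatorname{tr}\big(T^*K_sT\,(T^*HT)^{-1}\big),
\qquad
n\cdot\text{leak}(s)\ge \operatorname{tr}(K_sH).
$$

Here $T$ lists the features that must be learned. Conversely, every such pair of curves is achievable.

**Paper organization and contributions.** Section 2 discusses earlier work, and Section 3 defines the leak and the operators $K_s$. Section 4 gives the exact achievable region (Theorem 4.1). It then identifies the curve that accuracy forces, shows that this curve is also the membership signal of every optimally accurate learner, extends the region to high dimension (Corollary 4.4 and Theorem 4.5), and determines which shapes can occur. Section 5 applies these results to targeted defenses, time schedulers and reflow.

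## 2 Related Work

**Rectified Flows.** Liu et al. (2023) and Lipman et al. (2023) train a velocity field by regression along straight interpolations. Reflow retrains the field on pairs produced by the current model. When performed exactly, it leaves the generated distribution unchanged (Liu et al., 2023).

**Memorization along the trajectory.** Matsumoto et al. (2023) observed that membership inference works best at intermediate noise. Sesmat et al. (2026) and Rao and Moyer (2026) propose formulas for the most exposed time, and Dodson et al. (2026) give a geometric explanation. Garnier-Brun et al. (2026) find a bias toward training samples before the test loss reaches its minimum. Latourelle-Vigeant et al. (2026) analyze kernel denoisers in high dimension. Pai et al. (2026) follow the information between a learned model and its own noised samples. These works describe what given models do. Our question is what any model must do.

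**Necessity of leakage.** Accuracy is known to force leakage through fingerprinting and score attacks (Bun et al., 2014; Cai et al., 2023), including for Gaussian covariances (Kamath et al., 2022), and through information inequalities (Brown et al., 2021). Closest to us, Feldman, Lyu and Talwar (2026) determine, up to constant factors, the total information that an accurate output must carry about its sample in mean estimation, selection and PCA. Dong et al. (2021) obtain a sharp constant within the class of noise-adding mechanisms. Murakonda et al. (2021) show that the ratio of parameters to samples governs tracing attacks on fitted graphical models. Each of these results measures leakage by one number. To our knowledge, no earlier result locates the unavoidable leakage along the path or gives the joint region of error and leak curves.

**Tools.** We use the I-MMSE identity (Guo et al., 2005), the martingale of stochastic localization (Eldan, 2013), and the van Trees argument (Gill and Levit, 1995). The idea of conditioning the sample's score on the learner's output comes from Barnes et al. (2020) and the score attack. Our upper bounds use a gradient estimate of Polyanskiy and Wu (2016) and Stam's (1959) way of writing the score of a sum.

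## 3 Mathematical Setup

Proofs for this section and the next two are in Appendix A.

### 3.1 Distributions and Interpolation

Let $X\sim P$ in $\mathbb R^d$ be independent of $X_0\sim\mathcal N(0,\sigma_0^2I)$. For $\lambda\in(0,1)$ put

$$
s=\frac{\lambda^2}{\sigma_0^2(1-\lambda)^2},\qquad Y=Y_s=\frac s\lambda X_\lambda=sX+\sqrt s\,\xi,\qquad \xi\sim\mathcal N(0,I).
$$

We index the path by $s\in(0,\infty)$. A velocity field $v$ is equivalent to the reconstruction map $\hat m=X_\lambda+(1-\lambda)v$, whose squared error is $(1-\lambda)^2$ times the velocity loss. The best map is $m(y)=\mathbb E[X\mid Y=y]$, and we write $\operatorname{mmse}(s)=\mathbb E|X-m(Y)|^2$.

**Assumption 3.1 (Data).** $P$ has finite moments of all orders, and $\operatorname{Cov}(X\mid Y_s=y)\preceq\beta I$ for some $\beta$ and all $s,y$.

This holds whenever $X=X'+\mathcal N(0,\Sigma)$, with $X'$ bounded and independent of the Gaussian term. Indeed, given $(X',Y)$, the vector $X$ has mean $(I+s\Sigma)^{-1}(X'+\Sigma Y)$ and covariance at most $\Sigma$. All bounded distributions and all Gaussians are therefore covered.

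### 3.2 Training and Test Sets

A learner that already knows the data distribution need not leak. We describe what it does not know by a family $P_\theta=p_\theta P$, for $\theta\in\mathbb R^k$ near $0$, with $p_0=1$.

**Assumption 3.2 (Smooth family).** The density $p_\theta(x)$ is positive and $C^2$ in $\theta$. For each $q<\infty$ there is $r>0$ with

$$
\sup_{|\theta|\le r}\big(p_\theta+1/p_\theta+|\nabla_\theta p_\theta|+|\nabla_\theta^2p_\theta|\big)\in L^q(P).
$$

The *features* $T=\nabla_\theta p_\theta|_{\theta=0}$ are orthonormal in $L^2(P)$.

Regular exponential families qualify after a linear change of parameter. Any centered orthonormal features with finite moments can occur, through $p_\theta\propto 2+\tanh(2\theta\cdot T)$.

The training set $X^1,\dots,X^n$ is drawn i.i.d. from $P_\theta$. A *learner* is any randomized map from this set to an output $W$ in a standard Borel space, together with a measurable reconstruction map $\hat m(y)=\hat m(y,s;W)$. We place no restriction on its architecture, size or running time.

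We write $(X,Y)$ for a held-out pair. We write $(X^{\rm tr},Y^{\rm tr})$ for a uniformly chosen training sample and its interpolant. The noise in $Y^{\rm tr}$ is fresh, as in the measurement protocol of Sesmat et al. (2026).

### 3.3 Error, Membership Signal and Leak

With $m_\theta$ the best map for $P_\theta$, define

$$
\begin{aligned}
\mathcal E_\theta(s)&=\mathbb E\,|\hat m(Y)-m_\theta(Y)|^2 &&\text{(error)},\\
G_\theta(s)&=\mathbb E\,\langle \hat m(Y^{\rm tr})-m_\theta(Y^{\rm tr}),\,X^{\rm tr}-m_\theta(Y^{\rm tr})\rangle &&\text{(signal)},\\
\mathcal L_\theta(s)&=\operatorname{mmse}_\theta(s)-\inf_g\mathbb E\,|X^{\rm tr}-g(Y^{\rm tr},W)|^2 &&\text{(leak)}.
\end{aligned}
$$

The error is the excess test loss. The signal is the fresh-noise version of the quantity studied by Sesmat et al. (2026), and it equals half the train–test gap under their assumptions.

The leak measures what the model reveals about a training sample to an attacker who already knows the population. It also equals $\mathbb E|\mathbb E[X^{\rm tr}\mid Y^{\rm tr},W]-m_\theta(Y^{\rm tr})|^2$. The I-MMSE identity states that $\frac{d}{ds}I(X;Y_s)=\frac12\operatorname{mmse}(s)$ for square-integrable $X$. Applying it with and without conditioning on $W$ gives

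$$
I(W;Y_s^{\rm tr})=\frac12\int_0^s\mathcal L_\theta(t)\,dt. \tag{1}
$$

The left side is the expected log-likelihood ratio, on members, of the optimal membership test based on the model and the interpolant. The leak is thus the density of membership evidence along the path.

### 3.4 Covariance Structure

Let $L_0^2$ be the space of centered functions in $L^2(P)$. Define $D_s:L^2_0\to L^2(\operatorname{law}(Y_s);\mathbb R^d)$ and $K_s$ by

$$
D_sf(y)=\operatorname{Cov}(X,f(X)\mid Y_s=y),\qquad K_s=D_s^*D_s .
$$

**Proposition 3.3 (The path resolves the identity).** Each $K_s$ is injective and satisfies $0\preceq K_s\preceq\beta I$. For $f\in L^2_0$,

$$
\int_0^s\langle f,K_tf\rangle\,dt=\operatorname{Var}\big(\mathbb E[f(X)\mid Y_s]\big),\qquad \int_0^\infty\langle f,K_tf\rangle\,dt=\|f\|^2 .
$$

We view $T$ as the isometry $\theta\mapsto\theta\cdot T$ from $\mathbb R^k$ into $L_0^2$, and set

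$$
J_s=T^*K_sT\succ0,\qquad \kappa(s)=\operatorname{tr}J_s .
$$

Then $\int_0^sJ_t\,dt$ is the Fisher information of the interpolant about $\theta$. Hence $\kappa$ is the rate at which the path reveals this information, and $\int_0^\infty\kappa=k$.

## 4 Theoretical Analysis

We first characterize all achievable curves (Section 4.1) and extract the curve forced by accuracy (Section 4.2). We then pass to high dimension (Section 4.3) and study the curve's shape (Section 4.4).

### 4.1 The Achievable Region: One Operator per Learner

Let $r_n=n^{-1/3}$, a radius that shrinks but stays well above the statistical resolution $n^{-1/2}$. Let $e,\ell:(0,\infty)\to[0,\infty]$ be measurable, with $e$ finite somewhere. The pair $(e,\ell)$ is *achievable* if some sequence of learners satisfies, for every $s$,

$$
\limsup_n\ \sup_{|\theta|\le r_n} n\,\mathcal E_\theta(s)\le e(s),\qquad
\limsup_n\ \sup_{|\theta|\le r_n} n\,\mathcal L_\theta(s)\le \ell(s).
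$$

Our lower bounds already hold on average over the prior $\pi_n\propto(1-|\theta|^2/r_n^2)_+^2$. A bar denotes an average over the prior. For $H\succeq0$, the expression $\operatorname{tr}(K_sH)$ means $\|D_sH^{1/2}\|_{\rm HS}^2$.

**Theorem 4.1 (Exact region).** Under Assumptions 3.1 and 3.2, the pair $(e,\ell)$ is achievable if and only if there is an operator $0\preceq H\preceq I$ on $L_0^2$, with $M=T^*HT$ invertible, such that

$$
e(s)\ge\operatorname{tr}(J_sM^{-1})\quad\text{and}\quad \ell(s)\ge\operatorname{tr}(K_sH)\qquad\text{for all }s .
$$

The number $\langle f,Hf\rangle/\|f\|^2$ is the fraction of the sampling fluctuation of $f$ that the output retains. To realize a given $H$, the learner releases the empirical mean of the functions $HTM^{-1}$, suitably truncated, plus Gaussian noise. These functions need not lie in the span of $T$, which is what allows a learner to move its leak along the path.

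The same operator $D_s$ enters both bounds because it has two roles. It is the response of the optimal reconstruction to a change of population. It is also the correction that an attacker should apply after learning that a feature is over-represented in the training set.

### 4.2 The Forced Curve: Accuracy at One Point Suffices

**Corollary 4.2 (Forced leak).** The pair $(\kappa,\kappa)$ is achievable, and every achievable pair has $e\ge\kappa$. Moreover:

1. If $e(s_0)=\kappa(s_0)$ at a single $s_0$, then $\ell(s)\ge\kappa(s)$ for every $s$.
2. If $\int e\le(1+\varepsilon)\int\kappa$, then $\int(\sqrt\kappa-\sqrt\ell)_+^2\le\varepsilon\int\kappa$.

For optimally accurate learners, the observable signal follows the same curve.

**Proposition 4.3 (The signal does not depend on the architecture).** Suppose that $P$ has bounded support, or that the $P_\theta$ are nondegenerate Gaussians. Every sequence of learners achieving $e(s)=\kappa(s)$ at a given $s$ satisfies $n\bar G(s)\to\kappa(s)$.

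At optimal accuracy, the excess test loss, the membership signal and the least possible leak therefore all equal $\kappa/n$ to leading order.

### 4.3 High Dimension: More Parameters Than Samples

With $k$ fixed, the forced evidence in (1) is of order $k/n$, which is small. The next two results allow it to diverge.

**Corollary 4.4 (Many blocks).** Let each sample consist of $N=N_n$ independent blocks with laws $P_{\theta_1},\dots,P_{\theta_N}$, where $|\theta_b|\le r_n$ and $N_n$ is arbitrary. The achievable region for $(\mathcal E/N,\mathcal L/N)$ is the region of Theorem 4.1.

Unknown covariances have no such product structure. Let $\Sigma_1=\operatorname{diag}(a_1,\dots,a_d)$, with $a_i\in[1/c_0,c_0]$ for a constant $c_0$. Consider

$$
P_\theta=\mathcal N\big(0,\Sigma_1^{1/2}(I+\theta)\Sigma_1^{1/2}\big),\qquad \theta=\theta^\top,\quad\|\theta\|_{\rm op}\le\delta=(d/n)^{1/3}.
$$

Put

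$$
\rho_i=\frac{sa_i}{1+sa_i}=\frac{\lambda^2a_i}{\lambda^2a_i+(1-\lambda)^2\sigma_0^2},\qquad
\kappa_{ij}=\frac{d}{ds}(\rho_i\rho_j).
$$

For this family $\kappa=\sum_{i\le j}\kappa_{ij}$, which is of order $d^2$ for fixed $s$.

**Theorem 4.5 (Exact region for Gaussian covariances).** Let $d=o(n)$.

1. There is a prior on the parameters above with the following property. For every sequence of learners there are numbers $h_{ij}\in(0,1]$, depending on $n$ but not on $s$, such that for every fixed $s$,
$$
n\bar{\mathcal E}(s)\ge(1-o(1))\sum_{i\le j}\frac{\kappa_{ij}}{h_{ij}},\qquad
n\bar{\mathcal L}(s)\ge\sum_{i\le j}\kappa_{ij}h_{ij}-o(\kappa).
$$
2. For any $h_{ij}\in[1/c_0,1]$, the sample covariance with suitable entrywise Gaussian noise attains both sums up to $o(\kappa)$, uniformly in $\theta$.

Suppose that the error is $(1+o(1))\kappa/n$ at one $s$. Then the average of the $h_{ij}$ tends to $1$, so the leak is at least $(1-o(1))\kappa/n$ at every $s$. For $d\ll n\ll d^2$, the model then carries a diverging amount of information about a typical training sample.

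### 4.4 The Shape: When the Forced Curve Is a Bell

Sesmat et al. (2026) divide the train–test gap by the sum of the two losses. The corresponding normalization of the forced curve is $\kappa/(n\operatorname{mmse})$.

**Proposition 4.6 (Gaussian bells).**

1. For the covariance family,
$$
\frac{\kappa}{\operatorname{mmse}}=\sum_i\rho_i(1-\rho_i)+\frac{\sum_i\rho_i^2(1-\rho_i)}{\sum_i\rho_i},
$$
and the last term lies in $[0,\frac14]$. If $\Sigma_1=\sigma_1^2I$, the curve is $(d+1)\rho(1-\rho)$, with its unique peak at
$$
\lambda^*=\frac{\sigma_0}{\sigma_0+\sigma_1}.
$$
2. Let $P=\mathcal N(0,\sigma_1^2I)$ with arbitrary features. Let $w_j$ be the total squared norm of their Hermite components of degree $j$. Then
$$
\frac\kappa{\operatorname{mmse}}=\frac1d\sum_{j\ge1}jw_j\,\rho^{j-1}(1-\rho).
$$
This is unimodal whenever the sequence $(jw_j)$ is. For features of pure degree $j\ge2$, the peak satisfies $\lambda/(1-\lambda)=\sqrt{j-1}\,\sigma_0/\sigma_1$.

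Each covariance eigenvalue thus contributes one bell, centered where its signal and the noise have equal variance. Higher-order structure moves the peak slowly toward the data. When $\sigma_0=\sigma_1$, degrees $2$, $3$ and $4$ peak at $0.50$, $0.59$ and $0.63$.

The formula $\sigma_0^2/(\sigma_0^2+\sigma_1^2)$ of Sesmat et al. (2026) describes a different quantity, the unnormalized signal with the training noise held fixed. The table compares both formulas with their noise ablation, taking $\sigma_0=\sigma_1$ at baseline.

| Noise variance | Reported peak | $\sigma_0/(\sigma_0+\sigma_1)$ | $\sigma_0^2/(\sigma_0^2+\sigma_1^2)$ |
|---|---|---|---|
| $\times\frac14$ | 0.3–0.4 | 0.33 | 0.20 |
| $\times1$ | 0.5–0.6 | 0.50 | 0.50 |
| $\times4$ | 0.6–0.7 | 0.67 | 0.80 |

This is only a consistency check. Their latents are not exactly isotropic, and their anisotropic formula gives 0.31, 0.52 and 0.59.

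Beyond Gaussian data the bell is not universal, and covariances do not determine the peak.

**Proposition 4.7 (Every shape occurs).** Every probability measure on $(0,\infty)$ is a weak limit of measures $\kappa(s)\,ds/k$. The data distributions can be chosen arbitrarily close to a standard Gaussian, both in total variation and in covariance.

## 5 Implications for Membership Inference and Defenses

**Targeted defenses.** Adding isotropic noise to the efficient estimate corresponds to $H=\alpha TT^*$ and gives the pair $(\kappa/\alpha,\alpha\kappa)$. The next result decides whether a defense aimed at a given $s$ can obtain a better exchange there.

**Corollary 5.1 (When targeting helps).** Every achievable pair satisfies $\int e\cdot\int\ell\ge k^2$. For each $s$, one of the following holds.

1. $K_s$ maps the span of $T$ into itself. Then $e(s)\ell(s)\ge\kappa(s)^2$ for every achievable pair, and isotropic noise attains equality.
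2. $K_s$ does not map the span of $T$ into itself. Then there is $c>0$ such that, for all small $\varepsilon$, some achievable pair has $e\le(1+\varepsilon)\kappa$ everywhere, $\ell(s)\le\kappa(s)-c\sqrt\varepsilon$, and $\int\ell=k$.

Gaussian data whose features span all Hermite polynomials of given degrees fall in the first case at every $s$. In the second case a small reduction at $s$ is nearly free, and the leak reappears elsewhere on the path.

**Time schedulers.** Let $K_w=\int w(s)K_s\,ds$ for a bounded weight $w\ge0$ that is not almost everywhere zero. Take one Newton step from $\theta=0$ on the $w$-weighted reconstruction loss, using the population Hessian. The result is the empirical mean of $K_wT(T^*K_wT)^{-1}$. Up to truncation and vanishing noise, this is the learner of Theorem 4.1 with $H$ the orthogonal projection onto the span of $K_wT$. Its total leak is $\operatorname{tr}H=k$ for every $w$, so the scheduler only redistributes the leak.

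**Reflow.** The lower bound also applies to models that no longer contain a denoiser.

**Corollary 5.2 (Accurate samples force the leak).** Let $W$ specify any generative model, and let $\hat\mu$ be the mean of $T$ under its generated distribution. Suppose that

$$
\limsup_n\sup_{|\theta|\le r_n}n\,\mathbb E|\hat\mu-P_\theta T|^2\le(1+\varepsilon)k .
$$

Then every asymptotic bound $\ell$ on its leak satisfies $\int(\sqrt\kappa-\sqrt\ell)_+^2\le\varepsilon k$.

The hypothesis says that generated samples match the population means of $T$ almost as well as the training set does. Exact reflow and exact distillation preserve it. They may reduce the measured train–test gap, as Sesmat et al. (2026) observe for reflow, but the bound on the leak is unchanged.

## 6 Discussion

**Limitations.** The results are asymptotic and concern learners whose error has the parametric order. The attacker knows the population, as is usual in tracing arguments. The matching learners are local, in that they use the center $P$ of the neighborhood. In high dimension we cover independent blocks and Gaussian covariances with $d=o(n)$. General dependent data and the regime $n\asymp d$ remain open. We do not claim that any particular trained network is optimally accurate.

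**Implications.** A smaller train–test gap does not by itself show that a defense works, since the leak is constrained by what the model still estimates well. The forced curve depends on the data and on the features being learned. Architectures that learn the same features efficiently have the same signal, which offers an explanation for the stable peak seen in experiments.

## 7 Conclusion

We determined the asymptotically achievable error and leak curves of Rectified Flow learning in smooth families, over all learners and all reconstruction attacks. One operator describes each learner along the entire path. Optimal accuracy forces a leak equal to the rate at which the path reveals Fisher information. A defense can move this leak, or reduce it at a cost in accuracy, exactly as far as Theorem 4.1 allows.

## Impact Statement

These results give benchmarks for privacy claims about flow models. The attacks in the proofs are analytical devices that require knowledge of the population.

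## References

- Barnes, L. P., Han, Y., Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*.
- Brown, G., Bun, M., Feldman, V., Smith, A., Talwar, K. (2021). When is memorization of irrelevant training data necessary for high-accuracy learning? *STOC*.
- Bun, M., Ullman, J., Vadhan, S. (2014). Fingerprinting codes and the price of approximate differential privacy. *STOC*.
- Cai, T. T., Wang, Y., Zhang, L. (2023). Score attack: a lower bound technique for optimal differentially private learning. arXiv:2303.07152.
- Dodson, N., Gao, X., Wang, Q., Wang, Y., Wan, Z. (2026). Two calm ends and the wild middle. arXiv:2602.17846.
- Dong, J., Su, W. J., Zhang, L. (2021). A central limit theorem for differentially private query answering. arXiv:2103.08721.
- Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*.
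- Feldman, V., Lyu, X., Talwar, K. (2026). Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities. arXiv:2612.46744.
- Garnier-Brun, J., Biggio, L., Beltrame, D., Mézard, M., Saglietti, L. (2026). Biased generalization in diffusion models. arXiv:2603.03469.
- Gill, R. D., Levit, B. Y. (1995). Applications of the van Trees inequality. *Bernoulli*.
- Guo, D., Shamai, S., Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*.
- Kamath, G., Mouzakis, A., Singhal, V. (2022). New lower bounds for private estimation and a generalized fingerprinting lemma. *NeurIPS*.
- Latourelle-Vigeant, H., Chewi, S., Pooladian, A.-A., Sous, J., Misiakiewicz, T. (2026). Generalization, memorization, and overfitting for diffusion models trained in the lazy high-dimensional regime. arXiv:2608.23938.
- Lipman, Y., Chen, R. T. Q., Ben-Hamu, H., Nickel, M., Le, M. (2023). Flow matching for generative modeling. *ICLR*.
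- Liu, X., Gong, C., Liu, Q. (2023). Flow straight and fast. *ICLR*.
- Matsumoto, T., Miura, T., Yanai, N. (2023). Membership inference attacks against diffusion models. *IEEE S&P Workshops*.
- Murakonda, S. K., Shokri, R., Theodorakopoulos, G. (2021). Quantifying the privacy risks of learning high-dimensional graphical models. *AISTATS*.
- Pai, D., Stancevic, D., Ma, Y., Ambrogioni, L. (2026). Information-theoretic scaling laws for generative diffusion training. arXiv:2610.33337.
- Polyanskiy, Y., Wu, Y. (2016). Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inf. Theory*.
- Rao, M., Moyer, D. (2026). Generalization and memorization in rectified flow. arXiv:2603.13421.
- von Rosen, D. (1988). Moments for the inverted Wishart distribution. *Scand. J. Statist.*
- Sesmat, T., Meseguer-Brocal, G., Peeters, G. (2026). Where Rectified Flows leak: characterising membership signals along the interpolation path. *ICML*. arXiv:2606.07271.
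- Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*.

## A Proofs

We use the following notation:

- $S_nf=n^{-1/2}\sum_i(f(X^i)-P_\theta f)$.
- $A(y)=\operatorname{Cov}_0(X,T\mid Y=y)\in\mathbb R^{d\times k}$, so that $\mathbb E_0[A^\top A]=J_s$.
- $\tilde p_\theta(y)=\mathbb E_0[p_\theta(X)\mid Y=y]$, the density of $Y$ under $\theta$ relative to its law under $0$.

### A.1 Proof of Proposition 3.3: The path resolves the identity

Cauchy–Schwarz gives $|D_sf|^2\le\beta\operatorname{Var}(f\mid Y)$, so $K_s\preceq\beta I$. By Bayes' rule,

$$
F(y,s):=\mathbb E[f\mid Y_s=y]=\frac{\int f(x)e^{y\cdot x-s|x|^2/2}\,dP}{\int e^{y\cdot x-s|x|^2/2}\,dP}.
$$

This function is smooth for $s>0$, and $\nabla_yF=D_sf$. If $D_sf=0$, then $F(\cdot,s)$ is constant, hence zero. Uniqueness of Laplace transforms then gives $f=0$.

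Realize $Y_s$ as $sX$ plus a standard Brownian motion. Given the path up to time $s$, the law of $X$ depends only on $Y_s$. So $F(Y_s,s)$ is an $L^2$-bounded martingale, and Itô's formula gives its quadratic variation as $|D_sf(Y_s)|^2ds$.

As $s\to\infty$, the martingale tends to $f(X)$ in $L^2$, because $Y_s/s\to X$. As $s\to0$, it tends to $0$ in $L^2$. This follows by dominated convergence for bounded $f$, and by density in general. The Itô isometry gives both identities. ∎

### A.2 Three lemmas

**Lemma A.1 (Perturbation).** Fix $q<\infty$ and a bounded $f$. For large $n$, uniformly in $s$ and in $|\theta|\le r_n$, the following hold in $L^q$ under either $P_0$ or $P_\theta$. The quantities

$$
p_\theta-1,\qquad \nabla\log p_\theta-T,\qquad \partial_\theta m_\theta-A,\qquad \operatorname{Cov}_\theta(X,f\mid Y)-\operatorname{Cov}_0(X,f\mid Y)
$$

are $O(r_n)$, and $m_\theta-m_0-A\theta=O(r_n^2)$.

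*Proof.* Let $\Phi$ be the supremum in Assumption 3.2, and let $g$ have all moments. We have $\mathbb E_\theta[g\mid Y]=\mathbb E_0[gp_\theta\mid Y]/\tilde p_\theta$, and $1/\tilde p_\theta\le\mathbb E_0[\Phi\mid Y]$ by Jensen's inequality.

The first two $\theta$-derivatives of $\mathbb E_\theta[g\mid Y]$ are therefore bounded by a fixed polynomial in $\mathbb E_0[(1+|g|)\Phi\mid Y]$. For small $r$, this polynomial is bounded in $L^{2q}$ uniformly in $s$. The first derivative at $0$ is $\operatorname{Cov}_0(g,T\mid Y)$. The first two derivatives of $p_\theta$ and $\log p_\theta$ are bounded by polynomials in $\Phi$.

Taylor's theorem gives the claims under $P_0$, and Hölder's inequality transfers them to $P_\theta$. ∎

**Lemma A.2 (Attack).** Fix $\theta$ and a matrix field $B(y)$. Put

$$
\tau_\theta(x)=\mathbb E[B(Y)^\top(x-m_\theta(Y))\mid X=x],\qquad
\hat\Gamma=\frac1n\sum_i\mathbb E[B(Y)^\top B(Y)\mid X=X^i].
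$$

For every vector $u=u(W,\theta)$ with $\mathbb E\,u^\top\hat\Gamma u<\infty$,

$$
n\mathcal L_\theta(s)\ge2\,\mathbb E\langle u,S_n\tau_\theta\rangle-\mathbb E\,u^\top\hat\Gamma u .
$$

*Proof.* Use $g=m_\theta+n^{-1/2}Bu$ in the definition of the leak. Expand the square, and average over the index and the fresh noise, noting that $P_\theta\tau_\theta=0$. ∎

**Lemma A.3 (Van Trees identity with a test point).** Let $\theta\sim\pi$, where $\sqrt\pi$ is Lipschitz and compactly supported. Put

$$
\Xi=\sum_i\nabla\log p_\theta(X^i)+\nabla\log\tilde p_\theta(Y)+\nabla\log\pi(\theta).
$$

Suppose that $\bar{\mathcal E}(s)<\infty$, and that $B(Y)$, $B(Y)\Xi$ and $\partial_\theta m_\theta(Y)$ are square integrable. Then

$$
\mathbb E\langle\hat m(Y)-m_\theta(Y),B(Y)\Xi\rangle=\mathbb E\operatorname{tr}\big(B(Y)^\top\partial_\theta m_\theta(Y)\big).
$$

The identity also holds for $\Xi^W$, obtained by replacing the sum over $i$ by its conditional expectation given $(W,\theta)$.

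*Proof.* The vector $\Xi$ is the logarithmic $\theta$-gradient of the joint density $\pi(\theta)\tilde p_\theta(Y)\prod_ip_\theta(X^i)$. Fix the training set, the learner's randomness and $Y$. Then $\hat m(Y)$ does not depend on $\theta$, and integration by parts in $\theta$ gives the identity. Fubini's theorem applies by Cauchy–Schwarz. The last claim holds because $Y$ is independent of the training set and of $W$, given $\theta$. ∎

### A.3 Proof of Theorem 4.1: Necessity

Draw $\theta\sim\pi_n$, so that $\mathbb E|\nabla\log\pi_n|^2=O(r_n^{-2})=o(n)$. We show that every subsequence has a further subsequence and an operator $0\preceq H\preceq I$ such that, along it and for all $s$,

$$
\liminf n\bar{\mathcal E}(s)\ge\operatorname{tr}(J_sM^{-1}),\qquad
\liminf n\bar{\mathcal L}(s)\ge\operatorname{tr}(K_sH). \tag{2}
$$

The first bound is read as $+\infty$ if $M$ is singular. Since suprema dominate averages, (2) proves necessity.

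**The operator.** Let $\mathcal D\subset L_0^2$ be the dense subspace of functions with all moments finite. For $f\in\mathcal D$, put $u_n(f)=\mathbb E[S_nf\mid W,\theta]$. This is linear in $f$, and Jensen's inequality gives

$$
\limsup\mathbb E\,u_n(f)^2\le\|f\|^2 .
$$

Choose a subsequence along which $\mathbb E[u_n(f)u_n(g)]$ converges for all $f,g$ in a countable dense subset of $\mathcal D$. The displayed bound extends the convergence to all of $\mathcal D$. The limit is $\langle f,Hg\rangle$ for an operator $0\preceq H\preceq I$. This construction does not involve $s$.

**The leak.** Fix $s$. Take an orthonormal basis $g_1,g_2,\dots$ of $L^2(\operatorname{law}(Y_s);\mathbb R^d)$ made of bounded fields. Apply Lemma A.2 with $B=(g_1,\dots,g_j)$ and $u=\mathbb E[S_n\tau_\theta\mid W,\theta]$.

The coordinates of $\tau_0$ are the functions $D_s^*g_a\in\mathcal D$. By Lemma A.1, $u-u_n(\tau_0)\to0$ in $L^2$. Also $\mathbb E|u|^4\le\mathbb E|S_n\tau_\theta|^4=O(1)$, and $\hat\Gamma\to I$ in $L^2$. Therefore

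$$
n\bar{\mathcal L}(s)\ge\mathbb E|u|^2-o(1)\longrightarrow\sum_{a\le j}\|H^{1/2}D_s^*g_a\|^2 .
$$

Letting $j\to\infty$ gives $\operatorname{tr}(K_sH)$.

**The error.** Let $M_\varepsilon=M+\varepsilon I$ and $t=\operatorname{tr}(J_sM_\varepsilon^{-1})$. Apply Lemma A.3 with $B=AM_\varepsilon^{-1}$. By Lemma A.1, the right side tends to $t$, and

$$
n^{-1/2}B(Y)\Xi^W=B(Y)u_n(T)+o_{L^2}(1).
$$

Given $\theta$, the test point is independent of $u_n(T)$. Hence

$$
\frac1n\mathbb E|B(Y)\Xi^W|^2\longrightarrow\operatorname{tr}(J_sM_\varepsilon^{-1}MM_\varepsilon^{-1})\le t .
$$

Cauchy–Schwarz gives $\liminf n\bar{\mathcal E}(s)\ge t$. Let $\varepsilon\to0$, and recall that $J_s\succ0$. ∎

### A.4 Proof of Theorem 4.1: Sufficiency

**Reduction.** Put $U=HTM^{-1}$, a list of $k$ centered functions, and $C=M^{-1}$. Then

$$
T^*U=I,\qquad U^*U\preceq C,\qquad UC^{-1}U^*\preceq H .
$$

The second relation uses $H^2\preceq H$. The third holds because $H^{1/2}TM^{-1}T^*H^{1/2}$ is an orthogonal projection. It is therefore enough to achieve

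$$
e(s)=\operatorname{tr}(J_sC),\qquad \ell(s)=\operatorname{tr}(C^{-1}U^*K_sU). \tag{3}
$$

Replace $C$ by $C+\varepsilon I$. Then replace $U$ by $U'(T^*U')^{-1}$, where $U'$ is bounded, centered and sufficiently close to $U$ in $L^2$. Since $K_s\preceq\beta I$, these changes move both curves by arbitrarily little, uniformly in $s$.

We may thus assume that $U$ is bounded and that $\Lambda=C-U^*U\succ0$. The convergence proved below is uniform in $s$. The general case then follows by letting the approximation improve slowly with $n$.

**The learner and its error.** With an independent $\zeta\sim\mathcal N(0,\Lambda)$, release

$$
W=\hat\theta=\frac1n\sum_iU(X^i)+\frac{\zeta}{\sqrt n},\qquad \hat m=m_0+A\hat\theta .
$$

We have $P_\theta U=\theta+O(r_n^2)$, $n\operatorname{Cov}_\theta(\hat\theta)\to C$ and $nr_n^4\to0$. Lemma A.1 gives $n\mathcal E_\theta(s)\to\operatorname{tr}(J_sC)$, uniformly in $\theta$ and $s$.

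**The leak.** By symmetry we may take the member to be $X=X^1$. Write $\tilde U=U(X)-P_\theta U$ and

$$
\sqrt n(\hat\theta-P_\theta U)=V'+n^{-1/2}\tilde U,\qquad V'=S'+\zeta,
$$

where $S'$ collects the other $n-1$ summands. The vector $V'$ is independent of $(X,Y)$. Its density is $q(v)=\mathbb E\varphi_\Lambda(v-S')$, where $\varphi_\Lambda$ is the $\mathcal N(0,\Lambda)$ density. With constants independent of $n$ and $\theta$:

- (a) $c^{-1}e^{-c|v|^2}\le q(v)\le ce^{-|v|^2/c}$, by Hoeffding's inequality for $S'$.
- (b) $|\nabla\log q(v)|\le c(1+|v|)$.
- (c) $q\to\varphi_C$ and $\nabla q\to\nabla\varphi_C$, locally uniformly in $v$ and uniformly in $\theta$, by the central limit theorem for $S'$.

To prove (b), note that $\nabla\log q(v)=-\Lambda^{-1}\mathbb E[\zeta\mid V'=v]$. Jensen's inequality gives

$$
\exp\big(\tfrac12|\Lambda^{-1/2}\mathbb E[\zeta\mid V'=v]|^2\big)\le\mathbb E\big[e^{|\Lambda^{-1/2}\zeta|^2/2}\mid V'=v\big]=\varphi_\Lambda(0)/q(v),
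$$

and (a) completes the bound.

Now condition on $Y=y$ and define

$$
\mathsf b(v)=\mathbb E_\theta\big[q(v-n^{-1/2}\tilde U)\mid y\big],\qquad
\mathsf a(v)=\sqrt n\,\mathbb E_\theta\big[(X-m_\theta(y))\big(q(v-n^{-1/2}\tilde U)-q(v)\big)\mid y\big].
$$

Bayes' rule gives the exact formula $n\mathcal L_\theta(s)=\mathbb E_\theta\int|\mathsf a|^2/\mathsf b\,dv$.

Let $\sigma(y)^2=\mathbb E_\theta[|X-m_\theta(y)|^2\mid y]$. Since $\tilde U$ is bounded, (a) and (b) imply

$$
|\mathsf a|^2/\mathsf b\le c\,\sigma(y)^2e^{c|v|-|v|^2/c}.
$$

By (c), for each $v$ and uniformly in $y,s,\theta$,

$$
\mathsf b(v)=\varphi_C(v)+o(1),\qquad
\mathsf a(v)=\operatorname{Cov}_\theta(X,U\mid y)\,C^{-1}v\,\varphi_C(v)+o(1)\sigma(y).
$$

Dominated convergence in $v$ yields

$$
\int\frac{|\mathsf a|^2}{\mathsf b}\,dv=\|\operatorname{Cov}_\theta(X,U\mid y)\,C^{-1/2}\|_F^2+o(1)\sigma(y)^2 .
$$

Finally, $\mathbb E_\theta\sigma(Y)^2\le\mathbb E_\theta|X|^2=O(1)$. Averaging over $y$ and applying Lemma A.1 gives the second curve in (3), uniformly in $\theta$ and $s$. ∎

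### A.5 Proof of Corollary 4.2: Forced leak

The choice $H=TT^*$ gives $(\kappa,\kappa)$. Since $M\preceq I$, we always have $e\ge\kappa$.

For any admissible $H$, we have $\|H^{1/2}T\|_{\rm op}\le1$ and $(I-H)^2\preceq I-H$. Hence

$$
\sqrt{\ell(s)}\ge\|D_sHT\|_{\rm HS}\ge\sqrt{\kappa(s)}-\|D_s(I-H)T\|_{\rm HS},
$$

$$
\int\|D_s(I-H)T\|_{\rm HS}^2\,ds=\|(I-H)T\|_{\rm HS}^2\le\operatorname{tr}(I-M)\le\operatorname{tr}M^{-1}-k. \tag{4}
$$

If $e(s_0)=\kappa(s_0)$, then $J_{s_0}\succ0$ forces $M=I$. So $(I-H)T=0$, which proves part 1. Part 2 follows from (4) and $\operatorname{tr}M^{-1}\le\int e$. ∎

### A.6 Proof of Proposition 4.3: The signal

Lemma A.3 with $B=A$ gives

$$
\mathbb E\big|\sqrt n(\hat m-m_\theta)(Y)-n^{-1/2}A(Y)\Xi\big|^2=n\bar{\mathcal E}(s)-\kappa(s)+o(1)\to0 .
$$

Therefore $\sqrt n(\hat m-m_\theta)(Y)=A(Y)S_nT+o_{L^2}(1)$.

Let $w_\theta(x,y)$ be the density of $Y$ given $X=x$, relative to its marginal law under $\theta$. Put $f_y(x)=w_\theta(x,y)(x-m_\theta(y))$. Then $P_\theta f_y=0$, and a change of measure gives

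$$
n\bar G(s)=\mathbb E\big\langle\sqrt n(\hat m-m_\theta)(Y),\,S_nf_Y\big\rangle ,
$$

where $Y$ is held out.

We claim that $\mathbb E|S_nf_Y|^2=\mathbb E|f_Y(X^1)|^2$ is bounded. For support of diameter $R$, convexity of the $\chi^2$ divergence bounds it by $R^2e^{sR^2}$. For Gaussians, $w_\theta^2$ times the product of the marginal densities is $\prod_i(1-\rho_i)^{-1}$ times a Gaussian density, so the second moment is bounded near $\theta=0$.

We may therefore substitute $A(Y)S_nT$ in the formula for $n\bar G$. Only the diagonal terms of the two sums survive, and

$$
n\bar G(s)=\mathbb E\big\langle A(Y)(T(X)-P_\theta T),\,X-m_\theta(Y)\big\rangle+o(1)\longrightarrow\mathbb E_0\|A\|_F^2=\kappa(s).\qquad∎
$$

### A.7 Proof of Corollary 4.4: Many blocks

For sufficiency, run the learner of A.4 independently on each block. It is symmetric in the samples, so we may again take the member to be $X^1$. Errors and leaks then add over the independent blocks.

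For necessity, draw the $\theta_b$ independently from $\pi_n$, and turn an $N$-block learner into a one-block learner as follows. Place the given data at a uniform position $b$, simulate the other parameters and blocks, and output $(W,b,\theta_{-b})$. To reconstruct, take block $b$ of $\hat m$ and average it over the other blocks of the held-out interpolant.

By Jensen's inequality, the average error of this learner is at most $\bar{\mathcal E}/N$. Its attacker sees only block $b$ of the member's interpolant, so its average leak is at most $\bar{\mathcal L}/N$. Now apply (2). ∎

### A.8 Proof of Theorem 4.5: Gaussian covariances

#### A.8.1 Setup

Constants may depend on $c_0$ and $s$. Recall that $d=n\delta^3$ and $\delta\to0$.

Give symmetric matrices the inner product $\frac12\operatorname{tr}(\eta\eta')$, with norm $|\cdot|$. The orthonormal coordinates $\eta_\alpha$, for $\alpha=(i\le j)$, are $\eta_{ij}$ when $i<j$ and $\eta_{ii}/\sqrt2$ when $i=j$. The entrywise product $h\circ\eta$ and quotient $\eta/h$ act coordinatewise.

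Let $\Omega=I+\theta$, $\Sigma_\theta=\Sigma_1^{1/2}\Omega\Sigma_1^{1/2}$ and $R_\theta=(I+s\Sigma_\theta)^{-1}$. Then $\operatorname{Cov}_\theta(Y)=sR_\theta^{-1}$ and $m_\theta(y)=Q_\theta y$, where $Q_\theta=(\Sigma_\theta^{-1}+sI)^{-1}$. The derivative of $Q_\theta$ in direction $\eta$ is

$$
\dot Q_\theta[\eta]=R_\theta\Sigma_1^{1/2}\eta\,\Sigma_1^{1/2}R_\theta .
$$

Writing $\rho_i'=d\rho_i/ds$, direct computation gives

$$
\mathbb E_0|\dot Q_0[\eta]Y|^2=\sum_{i,j}\rho_i'\rho_j\,\eta_{ij}^2=\sum_\alpha\kappa_\alpha\eta_\alpha^2=:\mathsf q(\eta). \tag{5}
$$

Each $\kappa_\alpha$ is of order one. Replacing any factor $R_0$ or $\operatorname{Cov}_0(Y)$ by its value at $\theta$ changes (5) by $O(\delta)|\eta|^2$.

Put $Z^i=\Sigma_1^{-1/2}X^i$ and $V=n^{-1/2}\sum_i(Z^iZ^{i\top}-\Omega)$. The score of the training set is $\sqrt n\,\Omega^{-1}V\Omega^{-1}$. We have $\mathbb EV_\alpha^2=1+O(\delta)$ and $\mathbb E|V|^4=O(d^4)$. For any symmetric $h$ with entries in $[0,1]$,

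$$
\Pr(\|h\circ V\|_{\rm op}>t)\le2\cdot9^d\exp\big(-c\min(t^2,t\sqrt n)\big). \tag{6}
$$

Indeed, for a unit vector $v$, the number $v^\top(h\circ V)v$ is a normalized sum of centered Gaussian quadratic forms with matrix $h\circ vv^\top$. This matrix has Frobenius norm at most $1$. Bernstein's inequality and a $\frac14$-net of the sphere give (6). In particular, the sample covariance satisfies $\mathbb E\|\hat\Sigma-\Sigma_1\|_{\rm op}^2=O(\delta^2)$.

#### A.8.2 Lower bounds

**The prior.** Let $\varphi$ be the centered Gaussian density with independent coordinates of variance $\delta^2/(c_1d)$. For a large absolute constant $c_1$, it gives mass at least $\frac12$ to $\{\|\theta\|_{\rm op}\le\delta/2\}$. Take

$$
\sqrt\pi\propto\min\{1,\,2(1-\|\theta\|_{\rm op}/\delta)_+\}\sqrt\varphi .
$$

Then $\mathbb E|\nabla\log\pi|^2=4\int|\nabla\sqrt\pi|^2=O(d^3/\delta^2)=O(n\delta d^2)$.

Let $u=\mathbb E[V\mid W,\theta]$, and let $h_\alpha$ be $\mathbb Eu_\alpha^2$ clipped to $[\delta^{1/3},1]$. Then

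$$
h_\alpha-\delta^{1/3}\le\mathbb Eu_\alpha^2\le(1+O(\delta))h_\alpha. \tag{7}
$$

**The leak.** Apply Lemma A.2 with $B(y)\eta=\dot Q_0[\eta]y$. We have

$$
\mathbb E[(x-Q_\theta Y)Y^\top\mid X=x]=sR_\theta(xx^\top-\Sigma_\theta),\qquad
\mathbb E[YY^\top\mid X=x]=s(I+sxx^\top).
$$

Conditioning on $(W,\theta)$ replaces $V$ by $u$ in the linear term, so

$$
\mathbb E\langle u,S_n\tau_\theta\rangle=s\,\mathbb E\operatorname{tr}\big(\dot Q_0[u]R_\theta\Sigma_1^{1/2}u\,\Sigma_1^{1/2}\big)=\mathbb E\,\mathsf q(u)+O(\delta d^2).
$$

For the quadratic term,

$$
\mathbb E\,u^\top\hat\Gamma u=\mathbb E\,\mathsf q(u)+O\big(\mathbb E\,\|\hat\Sigma-\Sigma_1\|_{\rm op}|u|^2\big)=\mathbb E\,\mathsf q(u)+O(\delta d^2),
$$

by Cauchy–Schwarz and $\mathbb E|u|^4\le\mathbb E|V|^4$. With (7), this gives $n\bar{\mathcal L}\ge\sum_\alpha\kappa_\alpha h_\alpha-O(\delta^{1/3}d^2)$.

**The error.** Put $t=\sum_\alpha\kappa_\alpha/h_\alpha$, so that $t\ge\kappa$. Apply Lemma A.3 with $B(y)\eta=\dot Q_0[\eta/h]y$. The right side is $\sum_\alpha(\kappa_\alpha+O(\delta))/h_\alpha=(1+O(\delta))t$.

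Split $\Xi^W=\sqrt n\,u+\Xi'+\Xi''$, where

$$
\Xi'=\sqrt n(\Omega^{-1}u\Omega^{-1}-u)+\nabla\log\pi,\qquad \Xi''=\nabla\log\tilde p_\theta(Y).
$$

Given $\theta$, both $u$ and $\Xi'$ are independent of $Y$. So (5) and (7) give

$$
\mathbb E|B(Y)u|^2\le(1+O(\delta))t,\qquad
\mathbb E|B(Y)\Xi'|^2=O(\delta^{-2/3})\,\mathbb E|\Xi'|^2=O(\delta^{1/3}nd^2).
$$

Each coordinate of $\Xi''$ is a centered Gaussian quadratic form of bounded variance. Hence $\mathbb E|\Xi''|^4=O(d^4)$, and

$$
\mathbb E|B(Y)\Xi''|^2=O(\delta^{-2/3})\,\mathbb E|\Xi''|^2|Y|^2=O(\delta^{-2/3}d^3)=o(nd^2).
$$

Altogether $\mathbb E|B(Y)\Xi^W|^2\le(1+o(1))nt$. Cauchy–Schwarz gives $n\bar{\mathcal E}\ge(1-o(1))t$.

#### A.8.3 Upper bounds

Let $\zeta$ have independent coordinates $\zeta_\alpha\sim\mathcal N(0,1/h_\alpha-1)$, and put $\tilde V=V+\zeta$. Release

$$
W=\hat\theta=\frac1n\sum_iZ^iZ^{i\top}-I+\frac\zeta{\sqrt n}=\theta+\frac{\tilde V}{\sqrt n},\qquad
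\hat m(y)=(Q_0+\dot Q_0[\hat\theta])y .
$$

**The error.** We have $\|Q_\theta-Q_0-\dot Q_0[\theta]\|_{\rm op}=O(\delta^2)$ and $nd\delta^4=\delta d^2$. By (5), $n\mathcal E_\theta=\sum_\alpha\kappa_\alpha/h_\alpha+o(d^2)$.

**A score for the other samples.** Take the member to be $X=X^1$, and write $Z=Z^1$. Put $\nu=n-1$ and

$$
\mathsf S=\sum_{i\ge2}Z^iZ^{i\top},\qquad V_0=\frac{\mathsf S-\nu\Omega}{\sqrt n},\qquad V'=V_0+\zeta .
$$

Then $\tilde V=V'+n^{-1/2}(ZZ^\top-\Omega)$, and $V'$ is independent of $(X,Y)$.

The Wishart density of $\mathsf S$ is proportional to $\det(\mathsf S)^{(\nu-d-1)/2}e^{-\operatorname{tr}(\Omega^{-1}\mathsf S)/2}$. For large $n$ it vanishes with its gradient on the boundary of the positive cone. The negative logarithmic gradient of the density of $V_0$ is

$$
\Psi_0=\sqrt n\big(\Omega^{-1}-(\nu-d-1)\mathsf S^{-1}\big).
$$

For $\Omega=I$ and $\nu>d+3$, the inverse Wishart moments are (von Rosen, 1988)

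$$
\mathbb E\,\mathsf S^{-1}=\frac{I}{\nu-d-1},\qquad
\mathbb E\,\mathsf S^{-2}=\frac{(\nu-1)I}{(\nu-d)(\nu-d-1)(\nu-d-3)} .
$$

With $k=d(d+1)/2$, they give $\mathbb E\langle\Psi_0,V_0\rangle=k$ and $\mathbb E|\Psi_0|^2\le kn/(\nu-d-3)$. Also $\mathbb E|V_0|^2\le k$. Thus $\mathbb E|\Psi_0-V_0|^2=O(\delta^3d^2)$ when $\Omega=I$.

A general $\Omega$ conjugates $\Psi_0$ by $\Omega^{-1/2}$ and $V_0$ by $\Omega^{1/2}$, and both matrices are $I+O(\delta)$ in operator norm. Therefore

$$
\mathbb E|\Psi_0-V_0|^2=O(\delta^2d^2). \tag{8}
$$

For a smooth compactly supported $F$, integration by parts gives

$$
\mathbb E[F(V')\Psi_0]=\mathbb E\nabla F(V'),\qquad \mathbb E[F(V')\zeta]=(1/h-1)\circ\mathbb E\nabla F(V').
$$

Consequently

$$
\mathbb E\nabla F(V')=\mathbb E[F(V')\Psi],\qquad \Psi=h\circ(\Psi_0+\zeta). \tag{9}
$$

**The optimal attack.** Let $F=F(Y,\tilde V)$ be smooth and compactly supported. Gaussian integration by parts in $X$ and in $\xi$ gives

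$$
\mathbb E[\Sigma_\theta^{-1}XF]=s\,\mathbb E\nabla_yF+n^{-1/2}\Sigma_1^{-1/2}\,\mathbb E[(\nabla_vF)Z],\qquad
\mathbb E[(Y-sX)F]=s\,\mathbb E\nabla_yF .
$$

Subtract the two identities, and apply (9) conditionally on $(X,\xi)$. Since $F$ is arbitrary, the correction $\Delta=\mathbb E[X\mid Y,W]-Q_\theta Y$ satisfies

$$
\sqrt n\,\Delta=Q_\theta\Sigma_1^{-1/2}\,\mathbb E[\Psi Z\mid Y,W]. \tag{10}
$$

As $\Psi$ is independent of $Z$, this already gives $n\mathbb E|\Delta|^2=O(d^2)$. To identify the constant, write

$$
\Psi=h\circ\tilde V+h\circ(\Psi_0-V_0)-n^{-1/2}h\circ(ZZ^\top-\Omega).
$$

Applied to $Z$, the second term has second moment $O(\delta^2d^2)$, by (8) and independence. The third has second moment $O(d^3/n)=O(\delta^3d^2)$. Since $\tilde V$ is a function of $W$ for fixed $\theta$, equation (10) becomes

$$
\sqrt n\,\Delta=Q_\theta\Sigma_1^{-1/2}(h\circ\tilde V)\Sigma_1^{-1/2}(Q_\theta Y+\Delta)+O_{L^2}(\delta d).
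$$

On the event $\|h\circ\tilde V\|_{\rm op}\le\delta\sqrt n$, the term containing $\Delta$ on the right is $O_{L^2}(\delta d)$. The net argument for (6) also applies to $\tilde V$. Since $\delta^2n=d/\delta\ge n^{1/3}$, the complementary event has probability at most $e^{-cn^{1/3}}$ for large $n$. Its contribution is negligible, because $\tilde V$ and $\Delta$ have moments polynomial in $n$.

Finally, replace $\tilde V$ by $V'$, at a cost $O(d^3/n)$ in second moment. Since $V'$ is independent of $Y$, replacing $Q_\theta$ by $Q_0$ costs a further $O(\delta^2d^2)$. Using $Q_0\Sigma_1^{-1/2}=R_0\Sigma_1^{1/2}$, we obtain

$$
\sqrt n\,\Delta=\dot Q_0[h\circ V']\,Y+O_{L^2}(\delta d).
$$

We have $\mathbb E(V'_\alpha)^2=1/h_\alpha+O(\delta)$. By (5),

$$
n\mathcal L_\theta=n\,\mathbb E|\Delta|^2=\sum_\alpha\kappa_\alpha h_\alpha+O(\delta d^2).\qquad∎
$$

### A.9 Proof of Proposition 4.6: Gaussian bells

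For part 1, equation (5) gives

$$
\kappa=\Big(\sum_i\rho_i\Big)\Big(\sum_i\rho_i'\Big)+\sum_i\rho_i\rho_i'.
$$

Substitute $\rho_i'=\rho_i(1-\rho_i)/s$, and divide by $\operatorname{mmse}=\sum_i\rho_i/s$. In the isotropic case the peak is at $\rho=\frac12$, that is, at $\lambda\sigma_1=(1-\lambda)\sigma_0$.

For part 2, the standardized versions of $X$ and $Y$ have correlation $\sqrt\rho$. By Mehler's formula, conditioning on $Y$ multiplies a Hermite polynomial of degree $j$ by $\rho^{j/2}$. Gradients of different degrees are orthogonal, and taking the gradient multiplies the squared norm by $j/(s(1+s\sigma_1^2))$. So $K_s$ acts on degree $j$ as the scalar $j\rho^j(1-\rho)/s$. Dividing by $\operatorname{mmse}=d\rho/s$ gives the formula.

Suppose that $c_j=jw_j$ is nondecreasing up to $j_0$ and nonincreasing afterwards. The derivative of the curve in $\rho$ is proportional to $\sum_jj(c_{j+1}-c_j)\rho^{j-1}$. After division by $\rho^{j_0-1}$, every term is nonincreasing in $\rho$. The derivative therefore changes sign at most once, from positive to negative. A pure degree $j$ peaks at $\rho=1-1/j$, that is, at $s\sigma_1^2=j-1$. ∎

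### A.10 Proof of Proposition 4.7: Every shape occurs

Fix $s_0$, and write $\rho=s/(1+s)$ and $\rho_0=s_0/(1+s_0)$. In dimension one, let $X=\xi'+t\omega$. Here $\xi'$ is standard Gaussian, and $\omega$ is an independent Bernoulli variable with mean $\varepsilon=e^{-t^2\rho_0/2}$. Assumption 3.1 holds, and $X$ tends to a standard Gaussian in total variation and in variance as $t\to\infty$.

Let $T$ be the standardized indicator of $\{X>t-\sqrt t\}$. Since $\rho_0<1$, this indicator differs from $\omega$ with probability $o(\varepsilon)$. So $T$ is within $o(1)$ in $L^2$ of the standardized $\omega$. By Proposition 3.3,

$$
\int_0^s\kappa=\mathbb E\big[\Pr(\omega=1\mid Y_s)\,\big|\,\omega=1\big]+o(1).
$$

Given $\omega=1$, the posterior log-odds equal $t^2(\rho-\rho_0)/2+O_P(t)$. The integral therefore tends to $0$ for $s<s_0$ and to $1$ for $s>s_0$. Hence $\kappa(s)\,ds$ converges weakly to the point mass at $s_0$.

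For a product of $k$ such coordinates, with one feature each, the curves $\kappa$ add. This approximates any average of $k$ point masses, and such averages are weakly dense. ∎

### A.11 Proofs of Corollaries 5.1 and 5.2: Defenses

**Corollary 5.1.** By Proposition 3.3, $\int e\ge\operatorname{tr}M^{-1}$ and $\int\ell\ge\operatorname{tr}H\ge\operatorname{tr}M$. The product is at least $k^2$ by Cauchy–Schwarz.

If $K_s$ preserves the span of $T$, it commutes with $TT^*$, so $K_s\succeq TJ_sT^*$. Hence

$$
e(s)\ell(s)\ge\operatorname{tr}(J_sM^{-1})\operatorname{tr}(J_sM)\ge(\operatorname{tr}J_s)^2 .
$$

For Gaussian data, $D_s$ lowers polynomial degree by one and $D_s^*$ raises it by at most one. Being self-adjoint, $K_s$ then preserves each Hermite degree, which gives the example in Section 5.

Otherwise $R=(I-TT^*)K_sT$ is nonzero. Let $H$ be the orthogonal projection onto the span of $T-tR$. Then $\operatorname{tr}H=k$ and $M^{-1}=I+t^2R^*R$, so the error curve is at most $(1+t^2\|R\|_{\rm op}^2)\kappa$. Moreover,

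$$
\operatorname{tr}(K_sH)=\kappa(s)-2t\|R\|_{\rm HS}^2+O(t^2).
$$

Take $t=\sqrt\varepsilon/\|R\|_{\rm op}$. ∎

**Corollary 5.2.** The leak does not depend on the reconstruction map, so we may choose $\hat m=m_0+A\hat\mu$. Draw $\theta\sim\pi_n$. Since $P_\theta T=\theta+O(r_n^2)$, the matrices $n\,\mathbb E(\hat\mu-\theta)(\hat\mu-\theta)^\top$ converge along a subsequence to some $C$ with $\operatorname{tr}C\le(1+\varepsilon)k$.

By Lemma A.1, $n\bar{\mathcal E}(s)\to\operatorname{tr}(J_sC)$ along this subsequence. The bounds (2) give an operator $H$ with $\operatorname{tr}(J_sM^{-1})\le\operatorname{tr}(J_sC)$ and $\operatorname{tr}(K_sH)\le\ell(s)$ for every $s$. Integrating the first inequality gives $\operatorname{tr}M^{-1}\le(1+\varepsilon)k$, and the two displays in A.5 complete the proof. ∎
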